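# Exact posterior risk in empirical Bayes estimation of a Wishart matrix: surplus degrees of freedom and one-sided kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k\times k$ Wishart matrix $Y$ with $r>k$ degrees of freedom is observed, together with $n$ past Wishart matrices having $r+d$ degrees of freedom. The integers $k$, $r$ and $d\ge0$ are fixed, and the matrix parameters are drawn independently from an unknown density with finite second moment. The locally asymptotically minimax mean square error of estimating the Bayes rule at a fixed $Y$ is found, with its exact constant. For $1\le d\le k$ its order is $n^{-1}(\log n)^{(k-d)(k-d+1)/2}\log\log n$. The order $n^{-1}$ is attainable if and only if $d>k$.

The exact risk is also found for estimators which, like that of Pensky (1995), use only the past matrices exceeding $Y$ in the Loewner order. This restriction doubles the exponent of $\log n$. In Pensky's model, $d=0$, the locally minimax order for such estimators is $n^{-1}(\log n)^{k(k+1)}$.

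## 1 Introduction

Let $\mathcal S_k$ be the space of real symmetric $k\times k$ matrices, with $dx=\prod_{i\le l}dx_{il}$, and let $\mathcal A$ be its positive definite cone. Put $K=k(k+1)/2$ and $\kappa=(k+1)/2$. In terms of $\Theta=(2\Sigma)^{-1}$ and the multivariate gamma function, the Wishart density is

$$q_r(x/\Sigma)=\frac{(\det\Theta)^{r/2}(\det x)^{r/2-\kappa}}{\Gamma_k(r/2)}\,e^{-\operatorname{tr}x\Theta},\qquad x\in\mathcal A .$$

Fix integers $r>k$ and $d\ge0$. Unobserved matrices $\Sigma_1,\dots,\Sigma_{n+1}$ are drawn independently from a density $g$. Given these, we observe independent $X_i\sim q_{r+d}(\cdot/\Sigma_i)$, $i\le n$, and $Y\sim q_r(\cdot/\Sigma_{n+1})$. Thus each past normal sample has $d$ more vectors than the present one. The Bayes estimator is $S_g(Y)=E_g(\Sigma_{n+1}\mid Y)$. At a fixed $Y$, the posterior risk of an empirical Bayes (EB) estimator $S_n$ exceeds that of $S_g$ by

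$$\Delta_n(S_n,g)=E_g\operatorname{tr}\big[(S_n(Y)-S_g(Y))^2\big].$$

For $d=0$, Pensky (1995) constructed estimators with $\Delta_n=O(n^{-1+\epsilon})$ for any prescribed $\epsilon>0$. Her kernels, (2.13) and (2.14) of that report, vanish unless $X_i-Y\in\mathcal A$. We call an estimator **one-sided** if it depends on the past only through the matrices $X_i\mathbf 1\{X_i-Y\in\mathcal A\}$. We ask how accurate a one-sided estimator can be, what is gained by using all the data, and how large $d$ must be to give the rate $1/n$.

Our references are to the 1995 report. Of the journal version, Pensky (1999), we have seen only the abstract, which mentions no lower bound. Benhaddou and Pensky (2013) obtained lower bounds for the posterior risk in univariate models whose marginal densities have finite smoothness. Polyanskiy and Wu (2021) bounded the integrated regret from below in the normal and Poisson models by perturbing conjugate priors, a device we also use. Haff, Kim, Koo and Richards (2011) found minimax rates for the mixing density of a Wishart mixture. The use of larger past samples goes back to Johns (1957), and O'Bryan (1976) studied varying sample sizes. We know of no published lower bound for the present problem, for any $d$.

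Let $[g]=\int(1+(\operatorname{tr}\Sigma)^2)|g|\,d\Sigma$, and fix a density $g_0$ with $[g_0]<\infty$. This is the first of Pensky's two moment conditions. Define

$$R_{n,s}(\varepsilon)=\inf_{S_n}\ \sup_{[g-g_0]\le\varepsilon}\Delta_n(S_n,g), \tag{1.1}$$

where $g$ runs over probability densities. The infimum is over all estimators if $s=1$, and over one-sided estimators if $s=2$. We determine (1.1) exactly as $n\to\infty$ and then $\varepsilon\to0$. With $\gamma=(k-d)(k-d+1)/2$, the order of $nR_{n,s}$ is as follows.

| | all estimators | one-sided estimators |
|---|---|---|
| $d=0$ | $(\log n)^{K}$ | $(\log n)^{2K}$ |
| $1\le d\le k$ | $(\log n)^{\gamma}\log\log n$ | $(\log n)^{2\gamma}\log\log n$ |
| $d>k$ | $1$ | $1$ |

The reason is geometric. For $1\le d\le k$, the numerator and denominator of $S_g(Y)$ are integrals of the marginal density over the matrices $Y+W$ with $W$ of rank $d$. This set has codimension $\gamma$, and its singularity at rank $d-1$ produces the iterated logarithm. For $k=d=1$ the singularity is the one responsible for the logarithm in Wicksell's problem (Groeneboom and Jongbloed (1995)). Our use of band-limited kernels and the van Trees inequality follows the theory of analytic densities of Golubev and Levit (1996).

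Section 2 treats the numerator and the denominator. Section 3 gives the EB estimator and the matching lower bound. Section 4 evaluates special cases. The proofs are collected in Section 5.

## 2 Estimation of the numerator and the denominator

Apply the map $x\mapsto Y^{-1/2}xY^{-1/2}$ to the data and the parameters. It turns $[\cdot]$ into an equivalent norm, and the loss into the squared Euclidean norm $|M|^2=\operatorname{tr}(MYMY)$. **From now on we therefore take $Y=I$ and let $|\cdot|$ be any Euclidean norm on $\mathcal S_k$.** The operator norm is $\|\cdot\|$, and the sum of the singular values is $\|\cdot\|_*$. The Laplace transform is $\hat\mu(\Theta)=\int e^{-\operatorname{tr}z\Theta}d\mu(z)$. Positive constants $c,C$ do not depend on $n$.

For any signed $g$ with $[g]<\infty$, put

$$D_g=\int(\det\Theta)^{r/2}e^{-\operatorname{tr}\Theta}g\,d\Sigma,\qquad F_g=\int\Sigma\,(\det\Theta)^{r/2}e^{-\operatorname{tr}\Theta}g\,d\Sigma,$$

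$$L_g(z)=\int(\det\Theta)^{(r+d)/2}e^{-\operatorname{tr}(I+z)\Theta}g\,d\Sigma,\qquad a(z)=\frac{\det(I+z)^{(r+d)/2-\kappa}}{\Gamma_k((r+d)/2)},\qquad \omega_g=\frac{L_g}{a}.$$

If $g$ is a prior, then $S_g=F_g/D_g$, and $Z_i=X_i-I$ has density $aL_g$ on $\mathcal Z_1=\mathcal A-I$. A one-sided estimator sees only the $Z_i$ lying in $\mathcal Z_2=\mathcal A$.

Let $\nu=\nu_d$ be the image of $\pi^{-kd/2}dw$, $w\in\mathbb R^{d\times k}$, under $w\mapsto w^{\mathsf T}w$, with $\nu_0$ the unit mass at $0$. These are Riesz measures (Faraut and Korányi (1994), Chapter VII). Let

$$\Xi=d^{-1}W\,\nu(dW)\quad(d\ge1),\qquad \Xi=\tfrac12\operatorname{adj}(\partial)\,\nu_2\quad(d=0).$$

Here $\partial=(\frac12(1+\delta_{il})\partial/\partial z_{il})$ acts on distributions, and adj denotes the adjugate. Gaussian integration gives

$$\hat\nu(\Theta)=(\det\Theta)^{-d/2},\qquad \hat\Xi(\Theta)=\Sigma\,(\det\Theta)^{-d/2}. \tag{2.1}$$

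Consequently

$$D_g=\int L_g\,d\nu\quad(d\ge0),\qquad F_g=d^{-1}\int W L_g(W)\,d\nu(W)\quad(d\ge1). \tag{2.2}$$

**Rates and constants.** Put $T=\pi^{-1}\log n$ and $h=T^{-s}$. For $d\le k$ put $j=k-d$, so that $\gamma=j(j+1)/2$. Let

$$v_n=h^{-K}\ \ (d=0),\qquad v_n=h^{-\gamma}\log(1/h)\ \ (1\le d\le k),\qquad v_n=1\ \ (d>k).$$

Set $\beta_1=\beta_2=1$ if $d\ge k$. Otherwise set

$$\beta_1=\frac{2^{j(j-1)/2}}{(2\pi)^{\gamma}}\operatorname{vol}\{\xi\in\mathcal S_j:\|\xi\|_*\le1\},\qquad 
\beta_2=\frac{\operatorname{vol}\{\xi\in\mathbb R^{(j+1)\times j}:\|\xi\|_*\le1\}}{(2\pi)^{\gamma}\,\Gamma_j((j+1)/2)} .$$

Next we define a measure $\sigma$ on $\bar{\mathcal A}$. For $d=0$ it is the unit mass at $0$. For $d>k$ it is $(\det W)^{d-k-1}dW/\Gamma_k(d/2)^2$. For $1\le d\le k$ it is carried by the matrices of rank $d-1$:

$$\int f\,d\sigma=c_{k,d}\int\!\!\int_{u_1>\dots>u_{d-1}>0} f\big(H\operatorname{diag}(u,0)H^{\mathsf T}\big)\,\Pi_{d-1}(u)\,du\,dH,\qquad c_{k,d}=\frac{\pi^{d(d-j)/2}}{\Gamma_d(d/2)^2\,\Gamma_d(k/2)}.$$

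Here $dH$ is Haar probability measure on the orthogonal group, and $\Pi_m(u)=\prod_{i<l\le m}(u_i-u_l)$. For $d=1$ the integral means $c_{k,1}f(0)$. For nonzero $g\ge0$ let

$$V(g)=D_g^{-2}\int|M_g|^2\,\omega_g\,d\sigma, \tag{2.3}$$

where $M_g(W)=W/d-S_g$ if $d\ge1$, and $M_g=-S_g$ if $d=0$.

For $x\in\mathcal A$ we have $\operatorname{tr}x\le2\operatorname{tr}(x\Theta)\operatorname{tr}\Sigma$, and $(\operatorname{tr}x\Theta)^2\det(x\Theta)^{(r+d)/2}e^{-\operatorname{tr}x\Theta}$ is bounded. Hence, for every compact $\mathcal C\subset\mathcal Z_1$,

$$(1+\|z\|)^2|\omega_g(z)|\le C[g]\det(I+z)^{\kappa-r-d},\qquad z\in\mathcal C+\bar{\mathcal A}. \tag{2.4}$$

The right side is $\sigma$-integrable. Thus $V(g)$ is finite, positive and continuous in the norm $[\cdot]$.

**Smoothing.** Let $1\le d\le k$. For a matrix $W\in\bar{\mathcal A}$ of rank $d$, with positive eigenvalues $u_1\ge\dots\ge u_d$, put

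$$\rho(W)=c_0\,(u_1\cdots u_d)^{-(j+1)/2},\qquad c_0=\pi^{-dj/2}/\Gamma_d(d/2).$$

**Lemma 1.** *Let $1\le d\le k$.*

*(a) For $W$ as above and $t>0$, $\ \nu\{W':\|W'-W\|\le t\}\le Ct^{K-\gamma}\prod_{i\le d}(u_i+t)^{-(j+1)/2}$.*

*(b) Let $W=\operatorname{diag}(u_1,\dots,u_d,0)$ and $t$ vary so that $u_d/t\to\infty$. The image of $t^{\gamma-K}\rho(W)^{-1}\nu$ under $W'\mapsto(W'-W)/t$ converges vaguely to Lebesgue measure on the matrices whose lower right $j\times j$ block is zero.*

*(c) Write $z=W+Z$, where $Z$ is a symmetric operator on $\ker W$ with eigenvalues $\zeta_l<u_d$. Then*
$$dz=\prod_{i,l}(1-\zeta_l/u_i)\ \rho(W)^{-1}\,dZ\,d\nu(W).$$

*(d) Suppose that $|f_t(W)|\le C\det(I+W)^{-d}\min\{1,(u_d/t)^{1/2}\}$. Suppose also that $f_t(W_t)\to f(W)$ whenever $t\to0$, $W_t\to W$ and $u_d(W_t)/t\to\infty$. Then*
$$\frac1{\log(1/t)}\int f_t\,\rho\,d\nu\to\int f\,d\sigma .$$

For an integrable function or finite measure $N$ on $\mathcal S_k$, let $N^\flat$ be its marginal on the lower right $j\times j$ block. When $j=0$, this is the total integral.

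**Lemma 2.** *Let $0\le d\le k$, $s\in\{1,2\}$ and $\delta>0$. There are functions $U_n(z)=h^{-K}N_n(z/h)$ with the following properties.*

*(a) All $U_n$ vanish outside one compact set $\mathcal C\subset\mathcal Z_1$, and $\mathcal C\subset\bar{\mathcal A}$ if $s=2$.*

*(b) $|N_n(t)|\le C_m(1+\|t\|)^{-m}$ for every $m$, and $N_n$ converges in $L^2$ to a function $N$ invariant under orthogonal conjugation.*

*(c) $\sup_{\Theta\in\mathcal A}(\det\Theta)^{r/2}e^{-\operatorname{tr}\Theta}\,|\hat U_n(\Theta)-1|=o(n^{-1/2})$.*

*(d) $\beta_N:=\int_{\mathcal S_j}(N^\flat)^2\le(1+\delta)\beta_s$.*

**Lemma 3.** *Let $U_n$ be as in Lemma 2 and let $f$ be a real affine function. Let $\omega$ be continuous on $\mathcal Z_1$, with $(1+\|z\|)^2|\omega(z)|\le C\det(I+z)^{-d}$ on $\mathcal C+\bar{\mathcal A}$. Then*
$$v_n^{-1}\int\big(U_n*(f\nu)\big)^2\omega\,dz\to\beta_N\int f^2\omega\,d\sigma .$$

For $d\le k$ put $\psi_n=U_n*\nu$ and $\Psi_n=U_n*\Xi$. For $d>k$ put $\beta_N=1$, and let $\psi_n$ and $\Psi_n$ be the Lebesgue densities of $\nu$ and $\Xi$. In that case $\psi_n(z)=(\det z)^{d/2-\kappa}\mathbf 1_{\mathcal A}(z)/\Gamma_k(d/2)$. Our estimators of $D_g$ and $F_g$ are

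$$D_n=\frac1n\sum_{i=1}^n\frac{\psi_n(Z_i)}{a(Z_i)},\qquad F_n=\frac1n\sum_{i=1}^n\frac{\Psi_n(Z_i)}{a(Z_i)} .$$

They are one-sided when $s=2$ or $d>k$.

**Theorem 1.** *The distribution $\Psi_n$ is a function. Uniformly over signed $g$ with $[g]<\infty$,*

$$\Big|\int\psi_nL_g\,dz-D_g\Big|+\Big|\int\Psi_nL_g\,dz-F_g\Big|\le o(n^{-1/2})\,[g], \tag{2.5}$$

$$\int(\psi_n^2+|\Psi_n|^2)\,|\omega_g|\,dz\le Cv_n[g]. \tag{2.6}$$

*For each fixed nonzero $g\ge0$ with $[g]<\infty$,*

$$v_n^{-1}\int|\Psi_n-S_g\psi_n|^2\omega_g\,dz\to\beta_ND_g^2V(g). \tag{2.7}$$

*If $d=0$, then moreover $\int|\Psi_n|^2\omega_g\,dz=o(v_n)$.*

## 3 EB estimation of $\Sigma$ and the lower bound

Let $S_n$ be the projection of $F_n/D_n$ onto the convex set $\{S\in\bar{\mathcal A}:|S|\le n\}$, with $S_n=0$ if $D_n\le0$. This estimator does not depend on $g_0$ or $\varepsilon$.

**Theorem 2.** *For every density $g_0$ with $[g_0]<\infty$,*
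$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac n{v_n}\sup_{[g-g_0]\le\varepsilon}\Delta_n(S_n,g)\le(1+\delta)\,\beta_sV(g_0).$$

For the lower bound we prescribe a change of $L_g$, and must show that it comes from a change of the prior. Fix $\eta\in(0,1/4)$ and put

$$y=I+z/(1+\eta),\qquad \mathcal T=\{z\in\mathcal S_k+i\mathcal S_k:\operatorname{Re}y\in\mathcal A\},\qquad b=r+d+k+2 .$$

Let $g_*$ be the inverse Wishart density under which $\Theta$ has density proportional to $(\det\Theta)^{b-(r+d)/2-\kappa}e^{-\eta\operatorname{tr}\Theta}$. Then $[g_*]<\infty$, $\int\det\Sigma\,g_*\,d\Sigma<\infty$, and $L_{g_*}=c\,(\det y)^{-b}$.

**Lemma 4.** *Let $P$ be bounded and holomorphic on $\mathcal T$, and real at real points. There is a real function $\dot g$ with $L_{\dot g}=(\det y)^{-b}P$ and $|\dot g|\le C\sup_{\mathcal T}|P|\;g_*$, where $C$ does not depend on $P$.*

**Lemma 5.** *Let $0\le d\le k$ and $s\in\{1,2\}$. There are functions $P_n$ as in Lemma 4, with $\sup_{\mathcal T}|P_n|\le n^{(1-\eta)/2+o(1)}$, and a number $\beta(\eta)>0$, with the following property. For every continuous $f$ on $\mathcal Z_1$ satisfying $|f|\le C(\det y)^{-k-1}$,*

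$$\lim_n\frac1{v_n}\int P_nf\,d\nu=\lim_n\frac1{v_n}\int_{\mathcal Z_s}P_n^2f\,dz=\beta(\eta)\int f\,d\sigma,\qquad \int_{\mathcal Z_s}|P_nf|\,dz=O(1). \tag{3.1}$$

*Moreover, $\beta(\eta)\to\beta_s$ as $\eta\to0$.*

These lemmas show that Theorem 2 cannot be improved.

**Theorem 3.** *Let $k\ge1$, $r>k$ and $d\ge0$ be fixed integers, let $s\in\{1,2\}$, and let $g_0$ be a density with $[g_0]<\infty$. For every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\frac n{v_n}R_{n,s}(\varepsilon)\ge\beta_sV(g_0). \tag{3.2}$$

*Consequently*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac n{v_n}R_{n,s}(\varepsilon)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac n{v_n}R_{n,s}(\varepsilon)=\beta_sV(g_0).$$

If $g_0$ satisfies Pensky's second condition, $\int\det\Sigma\,g_0\,d\Sigma<\infty$, then so does every prior used in the proof. The theorem therefore also holds within her class.

For $d=0$ and $s=2$, the asymptotic risk in the original coordinates is

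$$\beta_2\,\frac{\operatorname{tr}[S_{g_0}(Y)^2]}{p(Y)(\det Y)^{\kappa}}\cdot\frac1n\Big(\frac{\log n}{\pi}\Big)^{k(k+1)},$$

where $p$ is the marginal density under $g_0$. This is the locally minimax limit of her method, however its kernels, bandwidths and regularization are chosen.

## 4 Computational aspects

For $d>k$ no smoothing is needed. Before projection, the efficient estimator at a general $Y$ is

$$\frac{\sum_i w_i\,(X_i-Y)}{d\sum_i w_i},\qquad w_i=\frac{\det(X_i-Y)^{(d-k-1)/2}}{(\det X_i)^{(r+d-k-1)/2}}\,\mathbf 1\{X_i-Y\in\mathcal A\}. \tag{4.1}$$

The rule $S_g$ is also Bayes when $Y$ itself has $r+d$ degrees of freedom and the quadratic loss is weighted by $(\det\Sigma)^{d/2}$. With this reading, the case $k=1$, $d=2$ of (4.1) is the variance estimator of Kwon and Zhao (2018).

For $d=k$ we have $v_n\sim s\log\log n$, so one-sidedness costs exactly a factor of two.

For $d<k$ the constants are integrals over singular values. One finds $(\beta_1,\beta_2)=(1/\pi,\,1/2)$ for $j=1$, and $(1/(8\pi^2),\,1/(96\pi))$ for $j=2$. For example, if $k=2$ and $d=1$, then $\beta_sv_n\sim\pi^{-2}(\log n)^s\log\log n$.

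The logarithmic factors grow slowly, and we make no claim that these approximations are accurate for moderate $n$.

## 5 Proofs

We use two standard formulas (Muirhead (1982), Theorems 2.1.14 and 3.2.17). First, for $p\ge l$, the map $w\mapsto A=w^{\mathsf T}w$ takes $\pi^{-pl/2}dw$ on $\mathbb R^{p\times l}$ to $(\det A)^{(p-l-1)/2}dA/\Gamma_l(p/2)$. Second, in terms of ordered eigenvalues, Lebesgue measure on $\mathcal S_l$ is $\lambda_l\Pi_l(u)\,du\,dH$, where $\lambda_l=\pi^{l^2/2}/\Gamma_l(l/2)$.

**Proof of Lemma 1.** For $0\le l\le d$ write

$$W'=w^{\mathsf T}w=\begin{pmatrix}A&B\\B^{\mathsf T}&B^{\mathsf T}A^{-1}B+Z\end{pmatrix},\qquad A\in\mathcal S_l .$$

Resolve the last $k-l$ columns of $w$ along the span of the first $l$ columns and along its orthogonal complement. The first component has orthonormal coordinates $A^{-1/2}B$, and the second has Gram matrix $Z$. Hence

$$d\nu=\frac{\pi^{-l(k-l)/2}}{\Gamma_l(d/2)}(\det A)^{-(j+1)/2}\,dA\,dB\,d\nu'(Z), \tag{5.1}$$

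where $\nu'$ is the measure $\nu_{d-l}$ in dimension $k-l$.

(a) Take $W$ diagonal, and let $l$ be the number of $u_i>2t$. On the ball, $A$ and $B$ range over balls of radius $t$. Also $\det A\ge2^{-l}u_1\cdots u_l$ and $\|Z\|\le3t$. By (5.1), the measure of the ball is at most

$$C(u_1\cdots u_l)^{-(j+1)/2}\;t^{\,l(l+1)/2+l(k-l)+(d-l)(k-l)/2}.$$

The exponent of $t$ equals $K-\gamma-(d-l)(j+1)/2$, which proves (a).

(b) Use (5.1) with $l=d$, so that $Z=0$. Substitute $A=\operatorname{diag}(u)+tA'$ and $B=tB'$. Uniformly for bounded $A',B'$, we have $\det A/\prod u_i\to1$ and $t^{-1}B^{\mathsf T}A^{-1}B\to0$.

(c) The nonzero eigenvalues of $w^{\mathsf T}w$ are the eigenvalues of $ww^{\mathsf T}$. Therefore

$$d\nu=\frac{\lambda_d}{\Gamma_d(k/2)}\prod_{i\le d}u_i^{(j-1)/2}\,\Pi_d(u)\,du\,dH. \tag{5.2}$$

Now use $\Pi_k(u,\zeta)=\Pi_d(u)\Pi_j(\zeta)\prod_{i,l}(u_i-\zeta_l)$. The constants agree because $\Gamma_k(k/2)=\pi^{dj/2}\Gamma_d(k/2)\Gamma_j(j/2)$.

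(d) By (5.2),

$$\rho\,d\nu=c_{k,d}\,\Pi_{d-1}(u)\prod_{i<d}\Big(1-\frac{u_d}{u_i}\Big)\,du_1\cdots du_{d-1}\,\frac{du_d}{u_d}\,dH .$$

Since $\Pi_{d-1}(u)\le\prod_{i<d}(1+u_i)^{d-2}$, the regions $u_d<t$ and $u_d>1$ contribute $O(1)$ to $\int f_t\rho\,d\nu$. On the rest, substitute $u_d=t^{x}$, $0<x<1$, and apply dominated convergence. ∎

**Proof of Lemma 2.** If $s=1$, let $E=\mathcal S_k$ and $x(w)=e^w$. If $s=2$, let $E=\mathbb R^{p\times k}$ and $x(w)=\cosh\sqrt{w^{\mathsf T}w}$, with $p$ to be chosen below. Both maps are entire. Write $\langle w,\xi\rangle=\operatorname{tr}w^{\mathsf T}\xi$.

Fix $\eta\in(0,1/4)$. Choose a smooth even $\phi:E\to[0,1]$ that equals $1$ for $\|\xi\|_*\le1+3\eta$ and $0$ for $\|\xi\|_*\ge1+4\eta$. Take it invariant under orthogonal conjugation if $s=1$, and under left and right orthogonal multiplication if $s=2$. Define the Schwartz function $\check\phi$ by $\int\check\phi(w)e^{i\langle w,\xi\rangle}dw=\phi(\xi)$. With $c_1=\eta/(k\pi)$, let $\mu_T$ be the image under $w\mapsto x(w)-I$ of the signed measure

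$$T^{\dim E}\,\check\phi(Tw)\,e^{-c_1T\langle w,w\rangle}\,\mathbf 1\{c_1\langle w,w\rangle\le\pi\}\,dw .$$

It is orthogonally invariant, its total variation is bounded, and its support satisfies (a).

*Bias.* The entire function $\Phi(x)=\int\exp(-\operatorname{tr}\Theta HxH^{\mathsf T})\,dH$ is orthogonally invariant. Its homogeneous Taylor terms are therefore polynomials in the traces of powers of $x$. So $\Phi(x)$ depends only on the eigenvalues of $x$, also for complex symmetric $x$. Evaluating at a diagonal matrix shows that $|\Phi(x)|\le1$ when these eigenvalues have nonnegative real parts.

This applies to $x(w)$ whenever $\|\operatorname{Im}w\|\le\pi/2$. For $s=1$, the eigenvalues of $w$ then lie in the strip $|\operatorname{Im}\zeta|\le\pi/2$. For $s=2$ the same is true of $\begin{pmatrix}0&w\\w^{\mathsf T}&0\end{pmatrix}$, whose squared eigenvalues include those of $w^{\mathsf T}w$. Both $e^\zeta$ and $\cosh\zeta$ have nonnegative real part on this strip.

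Let $G(w)=\Phi(x(w))e^{-c_1T\langle w,w\rangle}$. Given $\xi$, choose $w_0\in E$ with $\|w_0\|\le\pi/2$ and $\langle w_0,\xi\rangle=\frac\pi2\|\xi\|_*$. Shifting the contour by $iw_0$ gives

$$\Big|\int G(w)e^{i\langle w,\xi\rangle}dw\Big|\le C\exp\Big(-\frac\pi2\|\xi\|_*+\frac{\pi\eta T}4\Big).$$

Since $\phi(\xi/T)=1$ for $\|\xi\|_*\le(1+3\eta)T$, Fourier inversion yields

$$\int T^{\dim E}\check\phi(Tw)G(w)\,dw-G(0)=O(e^{-\pi(1/2+\eta)T}).$$

The region $c_1\langle w,w\rangle>\pi$ contributes $O(e^{-\pi T})$. As $G(0)=e^{-\operatorname{tr}\Theta}$, we obtain, uniformly in $\Theta$,

$$e^{-\operatorname{tr}\Theta}|\hat\mu_T(\Theta)-1|\le C\min\{e^{-\pi(1/2+\eta)T},\,e^{-c\operatorname{tr}\Theta}\}. \tag{5.3}$$

The second bound follows from the support and the total variation. Because $e^{\pi T}=n$, any kernel satisfying (5.3) satisfies (c).

*The case $s=1$.* Let $U_n$ be the density of $\mu_T$. The map $w\mapsto e^w-I$ is a diffeomorphism with identity differential at $0$, so (b) holds with $N=\check\phi$. The Fourier transform of $N^\flat$ is the restriction of $\phi$ to the $j\times j$ block. By Plancherel's theorem, $\beta_N\le(1+4\eta)^\gamma\beta_1$.

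*The case $s=2$.* Write $\mu_{p,T}$ to show the number of rows. For a fixed $\ell\ge1$ take

$$U_n=\mu_{j+1,T}*\mu_{k+1,\ell T}.$$

Both factors are supported in $\bar{\mathcal A}$, so their Laplace transforms are bounded. Thus $U_n$ satisfies (a) and (5.3).

After dilation by $T^2$, the measure $\mu_{p,T}$ is the image of $\check\phi(w)e^{-c_1\langle w,w\rangle/T}dw$, restricted to $c_1\langle w,w\rangle\le\pi T^2$, under $w\mapsto T^2(x(w/T)-I)$. This map tends to $w^{\mathsf T}w/2$, and its norm is comparable to $\|w\|^2$. The dilated measures therefore have uniformly bounded absolute moments of every order.

For $p=k+1$, the map $w\mapsto w^{\mathsf T}w/2$ takes Lebesgue measure to a multiple of Lebesgue measure on $\mathcal A$. Also, $t\mapsto\cosh\sqrt{2t}-I$ is a diffeomorphism of $\bar{\mathcal A}$ with identity differential at $0$. The dilated second factor thus has a density satisfying (b). By the moment bounds and the continuity of translations in $L^2$, so does the convolution.

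The limit is $N=N_1*N_2$, where $N_1$ is the image of $\check\phi(w)\,dw$ on $\mathbb R^{(j+1)\times k}$ under $w\mapsto w^{\mathsf T}w/2$. As $\ell\to\infty$, $N_2$ is an approximate identity. If $j=0$, then $\beta_N=1$.

If $j\ge1$, let $\phi_j$ be the restriction of $\phi$ to the last $j$ columns. On $\mathbb R^{(j+1)\times j}$, the map $w\mapsto w^{\mathsf T}w/2$ takes $dw$ to $c_2\,dZ$, where $c_2=(2\pi)^\gamma/\Gamma_j((j+1)/2)$. Hence $N_1^\flat(w^{\mathsf T}w/2)=c_2\check\phi_j(w)$, and

$$\lim_{\ell\to\infty}\beta_N=\int(N_1^\flat)^2=c_2(2\pi)^{-2\gamma}\int\phi_j^2\le(1+4\eta)^{2\gamma}\beta_2 .$$

Taking $\eta$ small and $\ell$ large gives (d) in both cases. ∎

**Proof of Lemma 3.** For $d=0$, substitute $z=ht$. For $d\ge1$, the integral equals $h^{-\gamma}\int f_h\rho\,d\nu$, where

$$f_h(W)=\frac{h^{\gamma-K}}{\rho(W)}\int f(W)f(W')\,Q_n\Big(W,\frac{W'-W}h\Big)\,d\nu(W'),$$

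$$Q_n(W,t)=\int N_n(t')N_n(t'-t)\,\omega(W+ht')\,dt'.$$

Put $t=(W'-W)/h$. By Lemma 2(a,b), the integrand in $f_h$ is bounded by $C_m\det(I+W)^{-d}(1+\|t\|)^{-m}$ for every $m$. By Lemma 1(a), for $R\ge1$,

$$h^{\gamma-K}\rho(W)^{-1}\,\nu\{\|t\|\le R\}\le CR^K\min\{1,(u_d/h)^{1/2}\}.$$

Summing over dyadic $R$ gives the domination required in Lemma 1(d). It also shows that large $\|t\|$ contribute uniformly little.

For bounded $W$, we have $Q_n(W,t)=\omega(W)Q(t)+o(1)$ uniformly, where $Q(t)=\int N(t')N(t'-t)\,dt'$. The function $Q$ is continuous and orthogonally invariant. Its integral over the subspace in Lemma 1(b) is $\int(N^\flat)^2=\beta_N$. So $f_h(W_h)\to\beta_Nf(W)^2\omega(W)$ whenever $W_h\to W$ and $u_d(W_h)/h\to\infty$. Lemma 1(d) completes the proof. ∎

**Proof of Theorem 1.** For $d>k$ we have $\psi_n^2\,dz=d\sigma$, so (2.7) is an identity and (2.6) follows from (2.4).

For $1\le d\le k$, apply Lemma 3 to each coordinate. The weight $\omega_g$ gives (2.7). The weight $(1+\|z\|)^{-2}\det(I+z)^{-d}$, together with (2.4), gives (2.6).

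For $d=0$ the same argument handles $\psi_n$, and it remains to treat $\Psi_n$. This distribution is supported in $\mathcal C+\bar{\mathcal A}$. The Fourier transform of $e^{-\operatorname{tr}z\Theta/2}\Psi_n$ is $\hat U_n(\Theta/2+i\xi)(\Theta+2i\xi)^{-1}$, and $\|(\Theta+2i\xi)^{-1}\|\le2\|\Sigma\|$. Thus $\Psi_n$ is a function, and

$$h^K\int|\Psi_n|^2e^{-\operatorname{tr}z\Theta}dz\le C\int|\hat U_n(\Theta/2+i\xi/h)|^2\,\|(\Theta+2i\xi/h)^{-1}\|^2\,d\xi\le C\|\Sigma\|^2e^{(1-c)\operatorname{tr}\Theta}.$$

For fixed $\Theta$ the middle integral tends to zero. Indeed, $\hat U_n(\Theta/2+i\xi/h)$ converges in $L^2(d\xi)$, while the other factor is bounded and tends to zero for invertible $\xi$. Multiply by $(\det\Theta)^{r/2}e^{-\operatorname{tr}\Theta}|g|$ and integrate, noting that $1/a$ is bounded on $\mathcal C+\bar{\mathcal A}$. This proves (2.6) and, by dominated convergence, the last assertion. Then (2.7) follows.

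Finally, by (2.1), the two errors in (2.5) vanish if $d>k$. Otherwise they are the integrals of $(\det\Theta)^{r/2}e^{-\operatorname{tr}\Theta}(\hat U_n-1)$ against $g$ and $\Sigma g$, and Lemma 2(c) applies. Fubini's theorem is justified by (2.6) for $|g|$ and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.** On the neighbourhood, $D_g=D_{g_0}+O(\varepsilon)$ and $S_g=S_{g_0}+O(\varepsilon)$. Theorem 1 therefore gives, uniformly in $g$,

$$E_g|F_n-S_gD_n|^2\le\frac{v_n}n\Big(\beta_ND_{g_0}^2V(g_0)+O(\varepsilon)+o(1)\Big).$$

The function $\psi_n/a$ is bounded if $d>k$. It is $O(h^{-K})$ if $d\le k$, since balls of fixed radius have bounded $\nu$-measure by Lemma 1(a). By (2.5) and Hoeffding's inequality, the event $|D_n-D_g|>1/\log n$ has probability $O(n^{-4})$. The loss is at most $4n^2$ for large $n$, so this event is negligible. Off it,

$$|S_n-S_g|\le\frac{|F_n-S_gD_n|}{D_g-1/\log n}.\qquad∎$$

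**Proof of Lemma 4.** Regard $P$ as a function of $y$. Since $b>k$, we have $\int|\det(A+i\xi)|^{-b}d\xi=C(\det A)^{\kappa-b}$ for $A\in\mathcal A$. The inverse Laplace transform

$$\mu(\Lambda)=c\int_{\mathcal S_k}e^{\operatorname{tr}(A+i\xi)\Lambda}\det(A+i\xi)^{-b}P(A+i\xi)\,d\xi$$

is real. It does not depend on $A$, by Cauchy's theorem for tubes (Stein and Weiss (1971), Chapter III). Moreover,

$$|\mu(\Lambda)|\le C\sup|P|\;e^{\operatorname{tr}A\Lambda}(\det A)^{\kappa-b}.$$

If $v^{\mathsf T}\Lambda v<0$ for some $v$, take $A=I+tvv^{\mathsf T}$ and let $t\to\infty$ to get $\mu(\Lambda)=0$. If $\Lambda\in\mathcal A$, take $A=\Lambda^{-1}$ to get $|\mu(\Lambda)|\le C\sup|P|\,(\det\Lambda)^{b-\kappa}$. Fourier inversion now gives $(\det y)^{-b}P=\int_{\mathcal A}e^{-\operatorname{tr}y\Lambda}\mu(\Lambda)\,d\Lambda$. It remains to put $\Lambda=(1+\eta)\Theta$ and

$$\dot g\,d\Sigma=(\det\Theta)^{-(r+d)/2}e^{-\eta\operatorname{tr}\Theta}\mu(\Lambda)\,d\Lambda.\qquad∎$$

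**Proof of Lemma 5.** Call a quantity *negligible* if it is $O(T^{-m})$ for every $m$. For scalar $w$, put $u(w)=(1+\eta)(e^w-1)$ if $s=1$, and $u(w)=(1+\eta)(\cosh w-1)$ if $s=2$. This maps the strip $|\operatorname{Im}w|<\pi/2$ onto the half-plane $\operatorname{Re}u>-1-\eta$, which contains the eigenvalues of every $z\in\mathcal T$. A holomorphic function of $w$, even if $s=2$, is a holomorphic function of $u$.

*The factor for the $j$ small eigenvalues.* If $j=0$, set $\chi_n=\chi=\|\chi\|_2=1$. Otherwise choose an invariant $\phi$ as in the proof of Lemma 2, now on $\mathcal S_j$ if $s=1$ and on $\mathbb R^{(j+1)\times j}$ if $s=2$. Let it equal $1$ for $\|\xi\|_*\le1-2\eta$ and $0$ for $\|\xi\|_*\ge1-\eta$. Define

$$\chi_n(u(w_1),\dots,u(w_j))=\check\phi\big(T\operatorname{diag}(w_1,\dots,w_j)\big),$$

with a zero row appended if $s=2$. This function is symmetric and holomorphic, and it is bounded by $Ce^{\pi(1-\eta)T/2}=Cn^{(1-\eta)/2}$.

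View $\chi_n$ as a function of $Z\in\mathcal S_j$ through the eigenvalues, with $Z\succeq-I$ if $s=1$ and $Z\succeq0$ if $s=2$. Then

$$|\chi_n(Z)|\le C_m\big(1+\min\{\|Z\|,1\}/h\big)^{-m},\qquad \chi_n(hZ)\to\chi(Z). \tag{5.4}$$

Here $\chi((1+\eta)w)=\check\phi(w)$ if $s=1$, and $\chi((1+\eta)w^{\mathsf T}w/2)=\check\phi(w)$ if $s=2$. Put $B=\chi(0)^2/\|\chi\|_2^2$, taking the norm over $\mathcal S_j$ or its positive cone, respectively. The Plancherel computations in the proof of Lemma 2 show that $B\to\beta_s$ as $\eta\to0$.

*The factor for the other eigenvalues.* Let $\tau:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $t=h^{1-\eta}$ and $\theta(u)=u^{-(j+1)/2}\tau(u/t)$. The function $\theta(u(w))$ vanishes for $|w|\le cT^{\eta-1}$. Its $m$-th derivative has $L^1(\mathbb R)$ norm $O(T^{C+m(1-\eta)})$, with $C$ independent of $m$.

Truncate its Fourier transform to $[-T^{1-\eta/2},T^{1-\eta/2}]$, and call the result $\theta_n(u(w))$. This function is entire in $w$, even if $s=2$, and bounded by $n^{o(1)}$ on the strip. For real $w$ it is real, and $\theta_n-\theta$ is uniformly negligible.

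*Definition of $P_n$.* If $u_1,\dots,u_k$ are the eigenvalues of $z$, let

$$P_n(z)=\frac{c_0\,\chi(0)}{\|\chi\|_2^2\,h^{\gamma}}\sum_{J\subset\{1,\dots,k\},\ \#J=d}\chi_n(u_i:i\notin J)\prod_{i\in J}\theta_n(u_i),$$

with $c_0=1$ if $d=0$. A symmetric holomorphic function of the eigenvalues is holomorphic in $z$, and the required bound on $\mathcal T$ holds. For $d=0$, (5.4) gives (3.1) with $\beta(\eta)=B$.

Let $d\ge1$. On $\bar{\mathcal Z}_s$ we may replace $\theta_n$ by $\theta$ with negligible error, since $f$ is integrable for both $dz$ and $\nu$. At a matrix $W$ of rank $d$ only one term then remains. It equals $Bh^{-\gamma}\rho(W)\tau_W$, where $\tau_W=\prod_{i\le d}\tau(u_i/t)$. Lemma 1(d) gives the first limit in (3.1), with $\beta(\eta)=(1-\eta)B$.

For general $z\in\mathcal Z_s$, (5.4) shows that the term $J$ is negligible unless $u_i\ge t$ for $i\in J$ and $|u_i|\le h^{1-\eta/2}=o(t)$ for $i\notin J$. At most one $J$ qualifies. Where one does, write $z=W+Z$ as in Lemma 1(c). Up to negligible errors,

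$$P_n(z)=\frac{\chi(0)}{\|\chi\|_2^2\,h^\gamma}\,\rho(W)\,\tau_W\,\chi_n(Z),\qquad dz=(1+o(1))\,\rho(W)^{-1}dZ\,d\nu(W).$$

Substitute $Z=hZ'$ and integrate over $Z'$ using (5.4). The integral of $P_n^2f$ becomes $Bh^{-\gamma}\int f_t\rho\,d\nu$, where $f_t$ satisfies the conditions of Lemma 1(d) with limit $f$. This gives the second limit. The same substitution bounds the integral of $|P_nf|$ by $C\int\det(I+W)^{-k-1}d\nu+o(1)$, and the last integral is finite by (5.2). ∎

**Proof of Theorem 3.** By Theorem 2 it suffices to prove (3.2). Suppose first that $d\le k$.

*The family.* Fix $\eta$, then a small $\varepsilon_1>0$, and put $g_1=(1-2\varepsilon_1)g_0+\varepsilon_1g_*$. Its total mass is $1-\varepsilon_1$. Let $\mathcal F$ consist of the products of $(\det y)^{-b}$ with real polynomials in the entries of $(I+y)^{-1}$. These polynomials are bounded on $\mathcal T$.

On $\mathcal Z_1$ we have $\omega_{g_1}\ge c(\det y)^{-b}/a$, $\ a\le C(\det y)^{(r+d)/2}$ and $\|z\|\le C\det y$. So for $f\in\mathcal F$, Lemma 5 applies to $f$, to $af$, to $f^2/\omega_{g_1}$, and to the entries of $zf$.

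Choose $f_1,\dots,f_K\in\mathcal F$. Lemma 4 gives functions $\dot g_\alpha$ with

$$L_{\dot g_\alpha}=P_nf_\alpha,\qquad |\dot g_\alpha|\le n^{(1-\eta)/2+o(1)}g_* .$$

Let $g^t=g_1+\sum_\alpha t_\alpha\dot g_\alpha$, where $|t_\alpha|\le t_*:=n^{-1/2}\log n$. Then $g^t/g_1\to1$ uniformly in $t$ and $\Sigma$. In particular, if $\varepsilon_1$ is small and $n$ is large, $g^t$ is positive, $\int g^t\le1-\varepsilon_1/2$, and $[g^t-g_0]\le\varepsilon/3$.

If $s=1$, we use the prior $g^t/\int g^t$. It lies in the neighbourhood for small $\varepsilon_1$, and its Bayes rule is $S_{g^t}$.

If $s=2$, we place the missing mass on $\{\operatorname{tr}\Sigma\le\epsilon\}$ with $\epsilon\le1$. This gives a prior in the neighbourhood. Let $\epsilon\to0$ with $n$ fixed. The Bayes rule tends to $S_{g^t}$. The law of one censored observation converges in total variation to the law with density $aL_{g^t}$ on $\mathcal A$ and the remaining mass on the censored outcome. The risk is lower semicontinuous under these limits, as one sees by truncating the loss. We may therefore work with the limiting family.

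*Information.* Let $I_\alpha(t)$ be the Fisher information for $t_\alpha$ in one observation. For $s=1$ it is at most $(\int g^t)^{-1}\int L_{\dot g_\alpha}^2/\omega_{g^t}\,dz$. For $s=2$ it is at most

$$\int_{\mathcal A}\frac{L_{\dot g_\alpha}^2}{\omega_{g^t}}\,dz+\frac2{\varepsilon_1}\Big(\int_{\mathcal A}aP_nf_\alpha\,dz\Big)^2 .$$

In both cases Lemma 5 gives, uniformly in $t$,

$$I_\alpha(t)\le\frac{\beta(\eta)\,v_n}{1-\varepsilon_1}\Big(\int\frac{f_\alpha^2}{\omega_{g_1}}\,d\sigma+o(1)\Big). \tag{5.5}$$

*The derivative of the Bayes rule.* We claim that, uniformly in $t$,

$$\frac{\partial S_{g^t}}{\partial t_\alpha}=\frac{F_{\dot g_\alpha}-S_{g^t}D_{\dot g_\alpha}}{D_{g^t}}=\frac{\beta(\eta)\,v_n}{D_{g_1}}\Big(\int M_{g_1}f_\alpha\,d\sigma+o(1)\Big). \tag{5.6}$$

For $d\ge1$ this follows from (2.2) and (3.1). For $d=0$ we need in addition that $F_{\dot g_\alpha}=o(v_n)$. Since $[\dot g_\alpha]=o(n^{1/2})$ and $\Psi_n$ vanishes off $\bar{\mathcal Z}_s$, Theorem 1 and (3.1) give

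$$|F_{\dot g_\alpha}|\le o(1)+\Big(\int|\Psi_n|^2\omega_{g_1}\,dz\Big)^{1/2}\Big(\int_{\mathcal Z_s}\frac{P_n^2f_\alpha^2}{\omega_{g_1}}\,dz\Big)^{1/2}=o(v_n).$$

*Conclusion.* Let superscripts $\alpha=1,\dots,K$ denote orthonormal coordinates for $|\cdot|$. Give the $t_\alpha$ independent densities $t_*^{-1}\cos^2(\pi t_\alpha/(2t_*))$ on $[-t_*,t_*]$. The van Trees inequality (Gill and Levit (1995)) states that every estimator $\tilde S$ satisfies

$$E\big(\tilde S^\alpha-S^\alpha_{g^t}\big)^2\ge\frac{\big(E\,\partial S_{g^t}^\alpha/\partial t_\alpha\big)^2}{n\,EI_\alpha(t)+\pi^2/t_*^2}.$$

Here $\pi^2/t_*^2=o(n)$. Summing over $\alpha$ and using (5.5) and (5.6), we obtain

$$\liminf_{n\to\infty}\frac n{v_n}R_{n,s}(\varepsilon)\ge\frac{(1-\varepsilon_1)\beta(\eta)}{D_{g_1}^2}\sum_\alpha\frac{\big(\int M_{g_1}^\alpha f_\alpha\,d\sigma\big)^2}{\int f_\alpha^2\,\omega_{g_1}^{-1}\,d\sigma}, \tag{5.7}$$

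where terms with zero numerator are omitted.

The measure $(\det y)^{-2b}\omega_{g_1}^{-1}d\sigma$ is finite, and $z\mapsto(I+y)^{-1}$ is bounded and injective. By the Weierstrass theorem, $\mathcal F$ is dense in $L^2(\omega_{g_1}^{-1}d\sigma)$. As $f_\alpha$ approaches $M^\alpha_{g_1}\omega_{g_1}$, the right side of (5.7) approaches $(1-\varepsilon_1)\beta(\eta)V(g_1)$. Let $\varepsilon_1\to0$ and then $\eta\to0$. This proves (3.2) for $d\le k$.

For $d>k$ it suffices to take $s=1$, since $R_{n,2}\ge R_{n,1}$. Repeat the argument with $P_n=1$, and let $\psi$ be the density of $\nu$. We obtain (5.7) with $\beta(\eta)$ replaced by $1$ and with the summands

$$\Big(\int M_{g_1}^\alpha f_\alpha\psi\,dz\Big)^2\Big/\int_{\mathcal Z_1}f_\alpha^2\,\omega_{g_1}^{-1}\,dz .$$

As before, $\mathcal F$ is dense in $L^2(\mathcal Z_1,\omega_{g_1}^{-1}dz)$. Let $f_\alpha$ approach $M_{g_1}^\alpha\psi\,\omega_{g_1}$, and use $\psi^2dz=d\sigma$. The bound becomes $(1-\varepsilon_1)V(g_1)$, which tends to $V(g_0)$ as $\varepsilon_1\to0$. ∎
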